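# On the Cost of Early Layers in Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The known generalization bound for $\varepsilon$-normalized $E(n)$-Equivariant Graph Neural Networks (EGNNs) has an unusual feature: in a network of depth $L$, the log spectral norm of layer $\ell$ is counted $L-\ell+1$ times. We ask what this weighting measures. We define a sharpened weighted sum $\Lambda$ and prove that, for ReLU EGNNs of width $d$, the number $d^2L\Lambda$ determines four quantities up to absolute constants: $i)$ the metric entropy; $ii)$ the minimax online regret; $iii)$ the sample complexity of private learning; $iv)$ the generalization gap under adversarial displacements of the atoms, even exponentially small ones. Thus early layers do cost more, and the complexity is cubic in depth even if every spectral norm is at most one. The lower bounds rest on a near-collision of two atoms, which the coordinate updates magnify by a factor $2^{\Omega(L^2)}$.

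## 1. Introduction

Architectures that respect Euclidean symmetry are a standard tool for learning from molecules. EGNNs (Satorras et al., 2021) achieve this symmetry by moving each atom along its edges, by amounts computed from invariant messages. Dividing each edge vector by its length plus $\varepsilon$ stabilizes these moves (Garcia Satorras et al., 2021).

Karczewski, Souza, and Garg (2024) proved the first generalization bound for the normalized model. Its main term is a sum of log spectral norms in which layer $\ell$ has weight $L-\ell+1$. They suggested that early layers may matter more for generalization, and they turned the sum into a regularizer.

There is reason to doubt these weights. In a ReLU multilayer perceptron (MLP), norm can be moved between layers without changing the function, so the position of a large layer is irrelevant. Moreover, the weights arise from multiplying worst-case estimates for all layers, and it is unclear whether one network can attain all of them on one input. *Is there a learning problem whose difficulty is this weighted sum?*

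In this paper, we show that several standard problems have exactly this difficulty. Normalization limits the effect of long edges, but on a very short edge the coordinate update is a multiplication. The multiplier can be as large as the features, and the features carry the norms of all previous layers. A network can therefore steer two atoms almost onto each other and then reuse the norm of an early layer at every later layer.

Our main contributions are: $i)$ we sharpen the covering estimate behind the existing bound and prove a matching lower bound, for arbitrary layerwise norms; $ii)$ we derive tight bounds for online, private, and adversarially robust learning; $iii)$ we determine the complexity of the sublevel sets of the regularizer; $iv)$ we show that bounding the coordinate step removes the layer weights.

## 2. Related Work

**Generalization of GNNs.** Garg et al. (2020) bound the Rademacher complexity of message-passing networks, and Liang et al. (2026) give robust PAC-Bayesian bounds for them. Karczewski et al. (2024) is the closest work, and our upper bound refines their argument. We know of no published lower bound that reflects their layer weights.

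**Capacity of deep networks.** Ou and Bölcskei (2024) determine the metric entropy of ReLU MLPs with bounded weights, which is quadratic in depth. Storing a table of high-precision numbers in the weights is the basis of the VC lower bounds of Bartlett et al. (2019), and we borrow this idea. Long and Sedghi (2020) combine operator-norm covers of the parameters with chaining, as we do. Soleymani et al. (2026) show that normalization layers can produce Lipschitz constants exponential in depth. The amplification in our construction is super-exponential.

**Online, private, and robust learning.** Thresholds of high precision are hard to learn online (Littlestone, 1988) and privately (Feldman & Xiao, 2014). We adapt both arguments. Adversarial perturbations can increase the capacity of a loss class (Montasser et al., 2019). We use ReLU penalties to force continuous inputs to be binary, a device familiar from hardness proofs for network verification (Katz et al., 2017). Our contribution is the EGNN construction that brings these tools to the precision permitted by the upper bound.

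## 3. Background

Logarithms are in base 2, and the constants in $O,\Omega,\Theta$ are absolute. Norms are Euclidean for vectors and spectral for matrices.

### 3.1. E(n)-Equivariant Graph Neural Network

A geometric graph is an undirected graph with vertex features $h_v^{(0)}$, edge features $a_{uv}$, and coordinates $z_v^{(0)}\in\mathbb R^{d_z}$, for any fixed $d_z\ge1$. We also call the vertices atoms. For $\ell=0,\dots,L-1$, an EGNN computes

$$
\begin{aligned}
\mu^{(\ell)}_{u\to v}&=\phi_\mu^\ell\big(h_u^{(\ell)},h_v^{(\ell)},\|z_u^{(\ell)}-z_v^{(\ell)}\|,a_{uv}\big),\\
z_v^{(\ell+1)}&=z_v^{(\ell)}+\frac1{\deg v}\sum_{u\sim v}\frac{z_v^{(\ell)}-z_u^{(\ell)}}{\|z_v^{(\ell)}-z_u^{(\ell)}\|+\varepsilon}\,\phi_z^\ell\big(\mu^{(\ell)}_{u\to v}\big),\\
h_v^{(\ell+1)}&=\phi_h^\ell\Big(h_v^{(\ell)},\sum_{u\sim v}\mu^{(\ell)}_{u\to v}\Big).
\end{aligned}
$$

Isolated atoms do not move. We call the scalar $\phi_z^\ell(\mu^{(\ell)}_{u\to v})$ the *gate*. The scoring model is $g(G)=\phi_{\rm out}\big(\frac1{|V|}\sum_v h_v^{(L)}\big)$, and we count $\phi_{\rm out}$ as layer $L$. Labels lie in $[0,1]$, and the loss is $\mathcal L(\hat y,y)=\min\{(\hat y-y)^2,1\}$.

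### 3.2. Four measures of complexity

Let $\mathcal F$ be a class of scoring models on a set $\mathcal G$ of graphs.

**Definition 3.1 (Metric entropy).** $H(\gamma)$ is the logarithm of the least number of functions such that every $g\in\mathcal F$ is within $\gamma$ of one of them, uniformly on $\mathcal G$.

**Definition 3.2 (Online regret).** In each of $T$ rounds, a learner sees an adversarially chosen graph, predicts, and sees the label. $\mathrm{Reg}(T)$ is the minimax expected difference between its total loss and that of the best $g\in\mathcal F$.

**Definition 3.3 (Private sample complexity).** A learner is $\alpha$-private if replacing one example changes the probability of any set of outputs by a factor of at most $e^\alpha$. $\mathrm{Priv}(\alpha)$ is the least number of i.i.d. examples with which such a learner achieves excess risk at most $1/16$ over $\mathcal F$, with probability at least $2/3$, for every distribution. The learner may output any function.

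**Definition 3.4 (Robust generalization gap).** Let $\mathcal L_\rho(g;G,y)=\sup_{G'}\mathcal L(g(G'),y)$, where $G'\in\mathcal G$ is obtained from $G$ by moving each atom by at most $\rho$. For $m$ i.i.d. examples from $\mathcal D$, set

$$
\mathrm{Gap}_\rho(m)=\sup_{\mathcal D}\ \mathbb E\sup_{g\in\mathcal F}\Big[\mathbb E_{\mathcal D}\,\mathcal L_\rho(g;G,y)-\frac1m\sum_{i=1}^m\mathcal L_\rho(g;G_i,y_i)\Big].
$$

The ordinary generalization gap is the case $\rho=0$.

## 4. Main results

We work under the following assumptions.

**Assumption 4.1 (Inputs).** $\mathcal G$ consists of all geometric graphs of maximum degree at most $D$ whose feature norms and edge lengths are at most $\beta$. Here $D\ge2$ and $0<\varepsilon\le1\le\beta$.

**Assumption 4.2 (MLPs).** Each MLP has the form $\psi(W_2\psi(W_1x))$ with $\psi=\mathrm{ReLU}$, except that $\phi_z^\ell$ has no final activation. Vertex features, messages, and hidden layers have dimension $d$. Edge features have dimension at most $d$.

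Two-layer MLPs with a linear gate output are also used in the experiments of Karczewski et al. (2024).

**Assumption 4.3 (Norms).** $\mathcal F$ consists of all such models whose matrices in layer $\ell$ have norm at most $B_\ell$, where $B_0,\dots,B_L\ge1$ are arbitrary.

Our complexity measure is

$$
\boxed{\ \Lambda=\sum_{\ell=0}^{L}(L-\ell+1)\log(DB_\ell)+L\log\frac\beta\varepsilon\ }
$$

**Assumption 4.4 (Size).** $L\ge32$, $d\ge16$, and $\Lambda\ge100(L+\log d)$.

Since $\Lambda\ge\frac12L^2\log D$, the last condition holds for all norm bounds once $L$ is a sufficiently large multiple of $\sqrt{\log d}$.

The argument has three steps: (i) show that $O(\Lambda)$ bits per parameter describe any model; (ii) build models whose outputs reveal $\Omega(\Lambda)$ bits of $\Omega(d^2L)$ parameters; (iii) translate both facts into learning bounds.

### 4.1. Lemmata

**Lemma 4.1 (Covering the class).** *For $0<\gamma\le1$,*

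$$H(\gamma)=O\big(d^2L(\Lambda+\log(1/\gamma))\big).$$

*This holds without Assumption 4.4, and for every 1-Lipschitz activation with $\psi(0)=0$.*

The proof is in Appendix A. For the lower bounds, set

$$
k=\lfloor d/8\rfloor,\quad K=\lfloor L/2\rfloor,\quad b=\lfloor\Lambda/10\rfloor,\quad I=[k]\times[k]\times[K].
$$

A *table* is a vector $\theta\in\{0,\dots,2^b-1\}^I$. It contains $|I|b=\Omega(d^2L\Lambda)$ bits.

**Lemma 4.2 (Comparisons on stars).** *There are stars $G_{a,t}\in\mathcal G$ with $D+1$ atoms, indexed by $a\in I$ and integers $0\le t<2^b$, with the following property. For every table $\theta$, some $g\in\mathcal F$ satisfies*

$$g(G_{a,t})=\mathbf 1[\theta_a\ge t]\qquad\text{for all }a,t.$$

The network looks up $\theta_a$ and pulls one leaf toward the center of the star. The leaf lands exactly on the center if $\theta_a\ge t$, and narrowly misses otherwise. The remaining layers magnify the miss.

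Comparisons reveal the low-order bits of $\theta_a$ only to someone who knows the high-order bits. An adversary who moves atoms can supply them.

**Lemma 4.3 (Reading bits by moving atoms).** *Suppose that*

$$D\ge3,\qquad \Lambda\le2^{L/2},\qquad 2^{-\Lambda/10}\le\rho\le\beta/16.\tag{1}$$

*There are trees $\hat G_{a,\nu}\in\mathcal G$ with at most $D+\Lambda$ atoms, indexed by $a\in I$ and $0\le\nu<b$, with the following property. For every table $\theta$, some $g\in\mathcal F$ satisfies*

$$\mathcal L_\rho(g;\hat G_{a,\nu},0)=\text{bit }\nu\text{ of }\theta_a\qquad\text{for all }a,\nu.$$

Both lemmas are proved in Appendix B. In the models built there, at most one matrix per layer has norm greater than 1.

### 4.2. Tight bounds

**Proposition 4.1 (Complexity of the scoring model).** *Under Assumptions 4.1–4.4, let $N=d^2L\Lambda$. Then:*

1. *$H(\gamma)=\Theta(N)$ for $2^{-\Lambda}\le\gamma\le1/3$.*
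2. *$\mathrm{Reg}(T)=\Theta(\min\{T,N\})$ for $1\le T\le2^\Lambda$.*
3. *$\mathrm{Priv}(\alpha)=\Theta(N/\alpha)$ for $0<\alpha\le1$.*
4. *$\mathrm{Gap}_\rho(m)=\Theta\big(\min\{1,\sqrt{N/m}\}\big)$ for all $m\ge1$, provided (1) holds. The upper bound holds for every $\rho\ge0$, without (1).*

*The first three lower bounds use only stars with $D+1$ atoms. The fourth uses trees with at most $D+\Lambda$ atoms.*

The proof is in Appendix C. In particular, for $D=2$, three atoms already force cubic dependence on depth in parts 1–3.

The regularizer of Karczewski et al. (2024) is

$$R=\sum_{\ell=0}^L(L-\ell+1)\sum_{W\text{ in layer }\ell}\log\max\{1,\|W\|\}.$$

**Corollary 4.1 (Sublevel sets of the regularizer).** *For $R_0\ge0$, Proposition 4.1 also holds for the class $\{R\le R_0\}$, with $\Lambda$ replaced throughout by*

$$R_0+\tbinom{L+2}{2}\log D+L\log(\beta/\varepsilon).$$

All corollaries are proved in Appendix D.

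## 5. Discussion

**Comparison with existing bounds.** In place of $\Lambda$, the bound of Karczewski et al. (2024) has a term of order $\sum_\ell(L-\ell+1)\log(dmLD\beta B_\ell/\varepsilon)$. Proposition 4.1 removes $d$, $m$, and $L$ from the logarithm. It also lowers the total weight of $\log(\beta/\varepsilon)$ from order $L^2$ to $L$. For the four measures above, everything that remains is necessary.

*Table 1. Metric entropy at constant accuracy, for $B_\ell=B$ and $\beta=\varepsilon=1$. For MLPs, $B$ bounds the individual weights.*

| Model | Entropy |
|---|---|
| ReLU MLPs (Ou & Bölcskei, 2024) | $\Theta(d^2L^2\log(dB))$ |
| EGNNs (Karczewski et al., 2024) | $O(d^2L^3\log(dLDB))$ |
| EGNNs (ours) | $\Theta(d^2L^3\log(DB))$ |
| EGNNs with bounded or zero gates (ours) | $O(d^2L^2\log(DB))$ |

**Spectral norm.** Suppose that $H(1/3)\le d^2L(\sum_\ell w_\ell\log B_\ell+C)$ for all norm bounds, where $w_\ell$ and $C$ do not depend on those bounds. Letting a single $B_\ell$ tend to infinity gives $w_\ell=\Omega(L-\ell+1)$. Each layer weight is therefore optimal up to a constant. A sufficiently large norm costs $\Theta(L)$ times more in the first layer than in the last.

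**Impact of equivariance.** The extra factor of depth is caused by unbounded gates.

**Corollary 5.1 (Bounded gates).** *If every gate is passed through $\tanh$, all upper bounds hold with $\Lambda$ replaced by*

$$\sum_{\ell=0}^L\log(DB_\ell)+\log\beta+L\log(1/\varepsilon).$$

*If the coordinates are never updated, the last term can be dropped.*

In the setting of Table 1, equivariant coordinate updates thus increase the entropy by a factor $\Omega(L)$. The $\tanh$ option in the implementation of Satorras et al. (2021) restores a quadratic bound.

**Readout.** With max pooling, the same complexity appears in ordinary i.i.d. learning.

**Corollary 5.2 (Max pooling).** *Replace the mean readout by a coordinatewise maximum. Under Assumptions 4.1–4.4, if $D\ge3$ and $\Lambda\le2^{L/2}$, then $\mathrm{Gap}_0(m)=\Theta(\min\{1,\sqrt{N/m}\})$.*

**Limitations.** We do not claim a matching lower bound for $\rho=0$ with the mean readout, and Corollary 5.2 uses exponentially large graphs. The gap bounds concern uniform convergence, whereas the online and private lower bounds apply to every learner. All lower bounds are worst-case statements about ReLU networks with real-valued features in exact arithmetic. They do not describe the weights found by training.

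## 6. Conclusion

We showed that a position-weighted sum of log spectral norms determines the metric entropy of normalized ReLU EGNNs, together with their online, private, and robust complexity. The weights arise because unbounded gates can magnify a near-collision at every layer. It would be interesting to extend the lower bounds to smooth activations such as SiLU.

## A. Proof of Lemma 4.1

Consider two models in $\mathcal F$ whose corresponding matrices in each layer $\ell$ differ by at most $\eta B_\ell$ in norm. Fix $\ell$ and write $M=B_\ell^2$. Corresponding MLPs of this layer satisfy

$$\|\phi(x)\|\le M\|x\|,\qquad\|\phi(x)-\tilde\phi(\tilde x)\|\le M\big(\|x-\tilde x\|+2\eta\|x\|\big).\tag{2}$$

The second inequality follows by replacing the two matrices and the input one at a time.

**Sizes.** Let $S_0=\beta$ and $S_{\ell+1}=3DB_\ell^4S_\ell$. We claim that $S_\ell$ bounds all feature norms and edge lengths entering layer $\ell$. Given this for $\ell$, the inputs of $\phi_\mu^\ell$ have norm at most $2S_\ell$. Messages then have norm at most $2MS_\ell$, and gates have absolute value at most $P_\ell:=2M^2S_\ell$. New features have norm at most $M(S_\ell+2DMS_\ell)\le S_{\ell+1}$. New edge lengths are at most $S_\ell+2P_\ell\le S_{\ell+1}$. The claim follows by induction.

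**Differences.** Run both models on the same graph. Let $\delta_\ell$ be the largest distance between corresponding features or positions entering layer $\ell$, and let $e_\ell=\delta_\ell+\eta S_L$. The inputs of $\phi^\ell_\mu$ differ by at most $3\delta_\ell$. By (2), messages differ by at most $4Me_\ell$, gates by at most $8M^2e_\ell$, and new features by at most $11DM^2e_\ell$.

The map $x\mapsto x/(\|x\|+\varepsilon)$ is bounded by 1. It is $1/\varepsilon$-Lipschitz, since its symmetric Jacobian has eigenvalues $1/(\|x\|+\varepsilon)$ and $\varepsilon/(\|x\|+\varepsilon)^2$. New positions therefore differ by at most $\delta_\ell+8M^2e_\ell+2P_\ell\delta_\ell/\varepsilon$. Hence

$$e_{\ell+1}\le(12DB_\ell^4+2P_\ell/\varepsilon)\,e_\ell.$$

Since $e_0=\eta S_L$, applying (2) to the readout gives

$$|g(G)-\tilde g(G)|\le Q\eta,\qquad Q=2B_L^2S_L\prod_{\ell=0}^{L-1}\Big(12DB_\ell^4+\frac{2P_\ell}\varepsilon\Big).\tag{3}$$

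The factor with index $\ell$ is at most $5S_{\ell+1}/\varepsilon$, and $\log S_{\ell+1}\le\log\beta+4\sum_{j\le\ell}\log(DB_j)$. Summing over $\ell$ gives $\log Q=O(\Lambda)$.

**Covering.** There are $6L+2$ matrices, each with at most $4d^2$ entries. By the volume argument, each norm ball of radius $B_\ell$ contains an $\eta B_\ell$-net of size at most $(3/\eta)^{4d^2}$. Taking $\eta=\gamma/Q$ yields $H(\gamma)\le4d^2(6L+2)\log(3Q/\gamma)$. ∎

## B. Proofs of Lemmas 4.2 and 4.3

We call the coordinates of features and messages *registers*. All registers are nonnegative, so an MLP can copy them using matrices of norm 1. Unspecified features, weights, and gates are zero. Each matrix below consists of blocks acting on disjoint inputs and outputs, so its norm is the largest block norm.

### B.1. The graphs

Start with a star whose center, the *hub*, has $D$ neighbors. One of them, the *probe*, is at distance $\beta/4$ from the hub and has the feature $f=\beta$. The others are at distance $3\beta/4$.

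For $a=(i,j,J)\in I$ and $0\le t<2^b$, give the hub three feature blocks in $\mathbb R^k$:

$$p=\frac{J-1}{2K}\,\mathbf e_j,\qquad q=\frac1{2K}\,\mathbf e_j,\qquad w=\frac{t}{2Kk2^b}\,\mathbf e_i .$$

Their joint norm is at most 1. This defines $G_{a,t}$.

For Lemma 4.3, replace one non-probe leaf by a *tail*. The tail is a path ending in a complete binary tree of depth $\lceil\log b\rceil$, whose leaves are at graph distance exactly $K$ from the hub. This is possible because (1) gives $b\le2^{K-1}$. The edge at the hub keeps length $3\beta/4$, and all other tail edges have length $1/2$.

Let $\sigma=4^{-b}$ and $U\subseteq\{0,\dots,b-1\}$. For each $\nu\in U$, choose a distinct leaf of the tail, called *switch* $\nu$, and give it the features

$$(o,o')=(1/2,\ 1/2+2^\nu\sigma).$$

For a plain star, put $U=\emptyset$.

Within either family, the number $n$ of atoms is fixed, and

$$n\le D+K+\min\{4b,2^K\}\le\min\{D+\Lambda,\ 3D^K,\ D2^{K+1}\}.\tag{4}$$

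Now move every atom by at most $\beta/16$. The graph remains in $\mathcal G$. The length $r_*$ of the probe's edge lies in $[\beta/8,3\beta/8]$, and the other edges at the hub have length at least $5\beta/8$.

If the edge of switch $\nu$ has length $r_\nu$, let $\xi_\nu$ be $(r_\nu-1/2)/\sigma$ clipped to $[0,2^\nu]$. Define the *residual*

$$\Xi=\Big|(t-\theta_a)_+-\sum_{\nu\in U}\xi_\nu\Big|+\sum_{\nu\in U}\min\{\xi_\nu,\,2^\nu-\xi_\nu\}.$$

We construct $g\in\mathcal F$, depending on $\theta$ and $n$ but not on $a$, $t$, or $U$, such that on all these displaced graphs

$$\Xi\ge1\ \Rightarrow\ g=0,\qquad\qquad \Xi=0\text{ and }r_*=\beta/4\ \Rightarrow\ g=1.\tag{5}$$

### B.2. The network

**Layer 0: measuring lengths.** On an edge $u\to v$ of length $r$, the hidden layer of $\phi_\mu^0$ computes $f_u$, $\psi(f_u-r)$, and

$$y_0=\psi(r-o_v),\qquad y_1=\psi\big(r-\tfrac{o_v+o_v'}2\big),\qquad y_2=\psi(r-o'_v).$$

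Its output layer computes

$$s=(1+\varepsilon/\beta)f_u-\psi(f_u-r),\qquad x=y_0-y_2,\qquad\pi=y_0-2y_1+y_2 .$$

Thus $s=r_*+\varepsilon$ if $u$ is the probe, and $s=0$ otherwise. If $v$ is switch $\nu$, then $x=\sigma\xi_\nu$ and $\pi=\sigma\min\{\xi_\nu,2^\nu-\xi_\nu\}$. For every other receiver, $x=\pi=0$.

Both matrices have norm at most 3. Divide each by 3, and then multiply the row producing $s$ by $B_0$. The MLP $\phi_h^0$ copies the aggregated $s,x,\pi$ and the vertex's own $p,q,w$.

**The register $s$ in layers $1,\dots,L-2$.** Each message to $v$ contains $B_\ell s_v$, with the factor $B_\ell$ placed in the second matrix of $\phi^\ell_\mu$. The MLP $\phi_h^\ell$ copies the aggregated value into $s_v$. Hence $s$ vanishes away from the hub. On entering layer $\ell\ge1$, the hub holds

$$s=A_\ell(r_*+\varepsilon),\qquad A_\ell=\tfrac19D^{\ell-1}B_0\cdots B_{\ell-1}.$$

**Layers $1,\dots,K$: collection and lookup.** Each message also copies the sender's $x,\pi$, and each vertex replaces its $x,\pi$ by the aggregated values. There is exactly one walk of length $K$ from each switch to the hub. After layer $K$, the hub therefore holds

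$$x=\frac\sigma9\sum_{\nu\in U}\xi_\nu,\qquad\pi=\frac\sigma9\sum_{\nu\in U}\min\{\xi_\nu,2^\nu-\xi_\nu\}.$$

In parallel, we perform the lookup. Let $C_\ell$ be the $k\times k$ matrix with entries $\theta_{(i',j',\ell)}/(k2^b)$, so that $\|C_\ell\|\le1$. The hidden layer of $\phi_h^\ell$ computes $\psi(p-q)$, $c=\psi(q-p)$, $q$, and $w$. Its output layer sets

$$p\leftarrow\psi(p-q),\qquad q\leftarrow q-c,\qquad w\leftarrow\psi(w-C_\ell c).$$

For $\ell<J$ we have $c=0$, while $p$ counts down. At $\ell=J$ we have $p=0$ and $c=q$, so $q$ is erased and $w$ becomes $(t-\theta_a)_+\mathbf e_i/(2Kk2^b)$. Nothing changes afterwards.

Both lookup matrices have norm at most 3, and we divide each by 3. By positive homogeneity, after layer $K$ the hub holds

$$w=\frac{9^{-K}(t-\theta_a)_+}{2Kk2^b}\,\mathbf e_i.$$

**Layer $K+1$: the residual.** Put

$$\lambda=\frac{9^{-K}4^{-b}}{4Kk^2},\qquad c_1=\frac{2^{-b}}{2k},\qquad c_2=\frac{9\lambda}\sigma\le\frac14 .$$

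The hidden layer of $\phi_h^{K+1}$ copies the vertex's own $s$ and computes three further units:

$$\psi(c_1\mathbf 1^\top w-c_2x),\qquad \psi(c_2x-c_1\mathbf 1^\top w),\qquad c_2\pi.$$

These blocks have norm at most 1. At the hub, the three units sum to $\lambda\Xi$.

The output row $(1/A_{K+1},-\frac12,-\frac12,-\frac12)$ has norm at most 1, because $A_{K+1}\ge2^K/9\ge2$. It creates a register $y$ that vanishes away from the hub and, at the hub, equals

$$y=\psi(r_*+\varepsilon-\lambda\Xi/2).$$

The update of $s$ reads the aggregated message, so it remains a separate block.

**Layer $K+2$: the collision.** No atom has moved so far. Now let each message copy the sender's $y$, and let the gate on $u\to v$ be $-y_u$.

Suppose the hub sends the gate value $\varphi$ and all other vertices send zero. Then the hub stays fixed, and the distance $r$ from the hub to a neighbor $v$ becomes

$$r\,\Big|1+\frac{\varphi}{(\deg v)(r+\varepsilon)}\Big|.\tag{6}$$

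The probe has degree 1, so its new distance is

$$\frac{r_*}{r_*+\varepsilon}\min\{\lambda\Xi/2,\ r_*+\varepsilon\}.$$

This is zero if $\Xi=0$. It is at least $\lambda/18$ if $\Xi\ge1$, since $r_*\ge1/8$ and $\varepsilon\le1$.

Every other neighbor has $r+\varepsilon-y\ge\beta/4$ and $r/(r+\varepsilon)\ge1/9$. Its new distance is at least $1/36\ge\lambda/18$.

**Layers $K+3,\dots,L-2$: amplification.** Each message also contains $B_\ell s_u$, and the gate copies this value. The hub's neighbors have degree at most 3, and $r/(r+\varepsilon)\ge\frac12\min\{r/\varepsilon,1\}$. By (6), a distance $r$ from the hub becomes at least

$$F_\ell\min\{r/\varepsilon,1\},\qquad F_\ell=\frac{\beta D^{\ell-1}B_0\cdots B_\ell}{432}\ge1.$$

A zero distance remains zero. By induction, a distance that was at least $\lambda/18$ after the collision ends up at least

$$\min\{F_{L-2},\ \lambda\Pi/18\},\qquad\Pi=F_{L-2}\prod_{\ell=K+3}^{L-3}\frac{F_\ell}\varepsilon.$$

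Let $\tau=2n/(B_{L-1}B_L)$. In Section B.3 we verify that

$$F_{L-2}\ge4n\qquad\text{and}\qquad\lambda\Pi B_{L-1}B_L\ge72n.\tag{7}$$

All these distances therefore end up at least $2\tau$.

**Layer $L-1$ and readout.** Choose $\zeta$ so that $\zeta A_{L-1}(\beta/4+\varepsilon)=\tau$. Then $\zeta\le1$, because $A_{L-1}\beta/4\ge F_{L-2}\ge\tau$.

On an edge of current length $r$, send the message $B_{L-1}\psi\big((\zeta s_v-r)/2\big)$. It vanishes unless the receiver $v$ is the hub. Let $\phi_h^{L-1}$ copy the aggregated message, and let $\phi_{\rm out}$ multiply by $B_L$. Writing $r_u$ for the final distance from $u$ to the hub, we obtain

$$g=\frac1\tau\sum_{u\sim\text{hub}}\Big(\tau\,\frac{r_*+\varepsilon}{\beta/4+\varepsilon}-r_u\Big)_+ .$$

The fraction inside the parentheses is at most $3/2$, so neighbors with $r_u\ge2\tau$ contribute nothing. If $\Xi\ge1$, this applies to all neighbors. If $\Xi=0$ and $r_*=\beta/4$, it applies to all except the probe, which contributes 1. This proves (5).

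### B.3. Verification of (7)

Since $L\ge32$, we have $L-3-K\ge13$. By (4),

$$F_{L-2}\ge D^{L-3}/432\ge12D^K\ge4n.$$

For the second inequality, we list the exponents in the product $\Pi B_{L-1}B_L$.

- For $j\le L-2$, the exponent of $B_j$ is $\min\{L-K-4,\,L-1-j\}$. For $j\in\{L-1,L\}$, it is 1. In every case it is at least $(L-j+1)/3$.
- The exponent of $D$ is $(L-K-4)(L+K-1)/2\ge\frac13\binom{L+2}2$.
- The exponents of $\beta$ and $1/\varepsilon$ are at least $L-K-5\ge L/3$.
- There are at most $L/2$ factors $1/432$.

Hence $\log(\Pi B_{L-1}B_L)\ge\Lambda/3-5L$. On the other hand, (4) and the definition of $\lambda$ give

$$\log(72n/\lambda)\le2b+3L+2\log d+\log D.$$

By Assumption 4.4 and $\log D\le2\Lambda/L^2$,

$$2b+(8L+2\log d)+\log D\le(0.2+0.08+0.002)\Lambda<\Lambda/3 .$$

This proves (7).

### B.4. Completing the proofs

On the undisplaced star $G_{a,t}$, the residual is the integer $(t-\theta_a)_+$. Thus (5) gives Lemma 4.2.

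For Lemma 4.3, let $\hat G_{a,\nu}$ be the tailed graph with $t=2^b-1$ and $U=\{0,\dots,b-1\}\setminus\{\nu\}$. The integer $t-\theta_a$ is the bitwise complement of $\theta_a$. It is therefore a subset sum of $\{2^{\nu'}:\nu'\in U\}$ exactly when bit $\nu$ of $\theta_a$ is 1.

Suppose this bit is 1. Move each switch $\nu'$ used in the subset sum directly away from its neighbor, by the distance $2^{\nu'}\sigma\le2^{-b-1}\le\rho$. Then $\Xi=0$ and $r_*=\beta/4$, so the robust loss is 1.

Suppose the bit is 0, and consider any admissible displacement. Round each $\xi_{\nu'}$ to the nearer of $0$ and $2^{\nu'}$. The rounded sum is an integer different from $t-\theta_a$, so the triangle inequality gives $\Xi\ge1$. By (5), the robust loss is 0. ∎

## C. Proof of Proposition 4.1

Write $N'=|I|b=\Omega(N)$. The loss is 2-Lipschitz in the prediction, and clipping a prediction to $[0,1]$ never increases it.

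For a table $\theta$, run binary search on each entry in turn, using the stars of Lemma 4.2. This produces a sequence $Z_\theta$ of $N'$ labeled graphs on which some $g\in\mathcal F$ has zero loss. The labels are the bits of $\theta$, and each graph is determined by the preceding labels. For uniformly random $\theta$, the labels are independent fair bits.

**1. Entropy.** The upper bound is Lemma 4.1. Lemma 4.2 gives $2^{N'}$ models, any two of which differ by 1 on some star. Thus $H(\gamma)\ge N'$ for $\gamma<1/2$.

**2. Regret.** For square loss on $[0,1]$, exponential weighting of a finite set $\mathcal C$ of $[0,1]$-valued experts has regret at most $2\ln|\mathcal C|$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Apply it to a clipped $1/T$-cover. By Lemma 4.1, the regret against $\mathcal F$ is $O(d^2L(\Lambda+\log T))=O(N)$. It is also at most $T$.

For the lower bound, present $Z_\theta$ for uniform $\theta$, repeating examples if $T>N'$. In each of the first $\min\{T,N'\}$ rounds, every learner has expected loss at least $1/4$, while some model has total loss zero.

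**3. Privacy.** Let $\mathcal C$ be a $1/128$-cover with $\log|\mathcal C|=O(N)$. Select $g\in\mathcal C$ with probability proportional to $\exp\big(-\frac\alpha2\sum_i\mathcal L(g(G_i),y_i)\big)$. This mechanism is $\alpha$-private. With probability at least $5/6$, its empirical risk is within $2\ln(6|\mathcal C|)/(\alpha m)$ of the minimum over $\mathcal C$ (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011). Hoeffding's inequality and a union bound over $\mathcal C$ now show that $m=O(N/\alpha)$ suffices.

For the lower bound, call a predictor *good for $\theta$* if its risk under the uniform distribution on $Z_\theta$ is at most $1/16$. After thresholding at $1/2$, a good predictor makes at most $N'/4$ mistakes on $Z_\theta$. For a fixed predictor and uniform $\theta$, the number of mistakes is $\mathrm{Bin}(N',1/2)$. By Hoeffding's inequality, the predictor is good with probability at most $e^{-N'/8}$.

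Now run a successful $\alpha$-private learner on one fixed dataset of size $m$. Every other dataset is at most $m$ replacements away. For each $\theta$, the output is therefore good with probability at least $\frac23e^{-\alpha m}$. Averaging over $\theta$ gives $\frac23e^{-\alpha m}\le e^{-N'/8}$, so $m\ge(N'/8-1)/\alpha$.

**4. Robust gap.** A uniform $\gamma$-cover of $\mathcal F$ gives a uniform $2\gamma$-cover of the robust losses, for every $\rho$. Symmetrization and Dudley's entropy integral (Wainwright, 2019, Chapters 4–5) yield

$$\mathrm{Gap}_\rho(m)=O\Big(\frac1{\sqrt m}\int_0^1\sqrt{1+H(\gamma/2)}\,d\gamma\Big)=O\big(\sqrt{N/m}\big).$$

The gap is also at most 1.

For the lower bound, take the uniform distribution on the $N'$ examples $(\hat G_{a,\nu},0)$. By Lemma 4.3, every binary pattern of robust losses occurs. Let $m_i$ count the occurrences of example $i$, and choose loss 1 exactly where $m_i<m/N'$. Then

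$$\mathrm{Gap}_\rho(m)\ge\mathbb E\sum_i\Big(\frac1{N'}-\frac{m_i}m\Big)_+=\frac{N'}{2m}\,\mathbb E|Y|,\qquad Y=m_1-\frac m{N'}.$$

If $m<N'$, the unseen examples alone contribute $(1-1/N')^m\ge1/4$.

If $m\ge N'$, then $v=\mathbb EY^2\ge m/(2N')\ge1/2$ and $\mathbb EY^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{v/5}$. The gap is therefore at least $\sqrt{N'/(40m)}$. ∎

## D. Proofs of the corollaries

The upper bounds in Appendix C use only the entropy estimate of Lemma 4.1. For each variant, it therefore suffices to establish that estimate and, where claimed, the lower bound.

**Corollary 4.1.** For the lower bounds, take $B_0=2^{R_0/(L+1)}$ and $B_\ell=1$ for $\ell\ge1$. The models of Appendix B have at most one matrix per layer of norm above 1, so they satisfy $R\le R_0$.

For the upper bound, take any model with $R\le R_0$. Let $u_\ell$ be the least nonnegative integer such that $2^{u_\ell}$ bounds all norms in layer $\ell$. Then

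$$\sum_\ell(L-\ell+1)u_\ell\le R_0+\tbinom{L+2}2,$$

and at most $(R_0+2)^{L+1}$ vectors $(u_\ell)$ occur. The union of the corresponding covers from Lemma 4.1 has the required size. ∎

**Corollary 5.1.** The function $\tanh$ is 1-Lipschitz and vanishes at zero, so the estimates of Appendix A remain valid. In (3), we may now take $P_\ell=1$. Without coordinate updates, we may take $P_\ell=0$. Taking logarithms gives the two claims. ∎

**Corollary 5.2.** Coordinatewise max pooling increases $Q$ in (3) by a factor of at most $\sqrt d$. Since $\log d\le\Lambda$, the upper bound is unchanged.

For the lower bound, replace $\hat G_{a,\nu}$ by a disjoint union of $2^{b-1}$ copies, one for each subset of its switches. In each copy, move every chosen switch $\nu'$ outward by $2^{\nu'}\sigma$. Use the network of Appendix B with $\tau=2/(B_{L-1}B_L)$, for which the required distance estimates still hold.

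The copies do not interact before pooling, and each has an integer residual. The output is therefore 1 if some copy has residual zero, and 0 otherwise. By Section B.4, it equals bit $\nu$ of $\theta_a$. The lower-bound argument of part 4 now applies with $\rho=0$. ∎
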